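# The Price of a Slot: Phase Transitions and a Computational Threshold in Top-$k$ Pareto Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Top-$k$ Pareto bandit problem of Gutowski, Chhel, Letard and Lamprier, a learner plays $k$ of $n$ arms per round and is scored by the hypervolume of their $d$-dimensional means. They bound the $(1-1/e)$-approximate regret by $\tilde O(d\sqrt{nkT})$ and leave the optimal rate open.

We determine the minimax *exact* regret for all $d\ge2$, all $n\ge3k$ and every horizon $T$, up to factors logarithmic in $k$ and $d$ only. Once learning is possible, the rate passes through three phases:
$$\sqrt{dnT/k},\qquad (dn)^{1/3}k^{-d/(3d-3)}\,T^{2/3},\qquad \sqrt{dnT}.$$
The first transition is also a computational threshold. Before it, an algorithm with near-linear time per round is optimal, even when compared with the entire Pareto front. After it, for every fixed $d\ge3$, no polynomial-time algorithm improves on that guarantee by a power of $k$, unless NP = RP. For $d=2$, the whole curve is attained in polynomial time.

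## 1 Introduction

When criteria conflict, a decision maker often wants a short list of options that represents the available trade-offs. Gutowski et al. (2026) cast the learning of such a list as a bandit problem, with dominated hypervolume as the score. Their algorithm, THV-UCB, fills all $k$ slots greedily from optimistic estimates. They ask for tighter parameter dependence and for matching lower bounds.

Three questions remain. What is the optimal regret, and how does it depend on the slate size? How well can a slate learned from noisy data represent the whole front? How much of this is possible in polynomial time?

All three answers rest on one geometric fact. Every slate contains an arm whose removal costs at most about $k^{-d/(d-1)}$ in hypervolume, and the freed slot can be used to observe any other arm. The learner can therefore buy observations at a small price. It should buy many at short horizons, fewer at intermediate horizons, and none at long ones.

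Our contributions are the following.

1. We find the minimax regret at every horizon, with no approximation factor (Theorem 1). The rate is non-increasing in $k$ and has a $T^{2/3}$ phase. THV-UCB can miss it by a factor of nearly $\sqrt k$ (Proposition 1).
2. We find the minimax regret against the entire Pareto front, and attain it without computing any hypervolume (Theorem 2).
3. For fixed $d\ge3$, we show that a polynomial-time learner can do essentially no better against the best slate than against the entire front (Theorem 3).
4. We give a variant that adapts to the price of a slot on the instance at hand (Theorem 4).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 describes the algorithm, and Section 5 states the results and outlines the arguments. The appendices contain the complete proofs.

## 2 Related Work

**Multi-Objective Optimization.** Selecting $k$ points of maximum hypervolume takes polynomial time for $d=2$ (Bringmann, Friedrich and Klitzke 2014). Bringmann, Cabello and Emmerich (2017) prove NP-hardness for $d=3$ and give an approximation scheme for every fixed $d$. Our hardness proof lifts their gadget to dimension $d$ and replicates it to obtain an almost optimal additive gap. Approximating a front through a grid is classical (Papadimitriou and Yannakakis 2000; Laumanns et al. 2002).

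**Bandits with Several Observations per Round.** Seldin et al. (2014) obtain rates of order $\sqrt{nT/m}$ with $m$ observations per round, and $(cn)^{1/3}T^{2/3}$ when observations cost $c$. Yun et al. (2018) study additional paid observations with stochastic rewards. We borrow this trade-off. Our model has no explicit fee, so the price has to be derived from the geometry.

Merlis and Mannor (2019) and Liu et al. (2022) use variance-sensitive smoothness to remove polynomial factors of the slate size from semi-bandit regret. Lemma 2 is in their spirit. Our confidence radii follow MOSS (Audibert and Bubeck 2009).

**Dominated Hypervolume in Bandits.** The closest work is Gutowski et al. (2026). Zhang (2024) shows, in our notation and for fixed $d$, that $k$ random scalarizations approximate the hypervolume of a front within $O(k^{-1/(d+1)})$. He also shows that an error of $\Omega(k^{-1/(d-1)})$ can be unavoidable. Shi (2026) studies multi-objective bandits with a fixed probing budget and a single executed arm, so that probes do not compete with slots.

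## 3 Problem Setting

**Arms and feedback.** Throughout, $d\ge2$, $k\ge1$ and $n\ge3k$. Arm $i\in[n]$ produces i.i.d. vectors in $[0,1]^d$ with mean $\mu_i$. Arms are independent, but the coordinates of one arm may be dependent. In round $t\le T$ the learner picks a set $S_t$ of $k$ arms and sees one sample from each.

**Hypervolume.** The *box* of $x\in\mathbb R^d_{\ge0}$ is $\prod_j[0,x_j]$. For an array $u=(u_1,\dots,u_n)$ of points of $[0,1]^d$, let $\mathrm{HV}_u(S)$ be the volume of the union of the boxes of $u_i$, $i\in S$. Write $\mathrm{HV}=\mathrm{HV}_\mu$ and $V_j=\max_{|S|=j}\mathrm{HV}(S)$. The *exclusive region* of a point in a set is the part of its box that no other box of the set covers.

**Performance metrics.** The regret and the front regret are
$$R_T=\sum_{t=1}^T\big(V_k-\mathrm{HV}(S_t)\big),\qquad R_T^{\rm front}=\sum_{t=1}^T\big(V_n-\mathrm{HV}(S_t)\big).$$
Both are at least the $(1-1/e)$-regret, so our upper bounds also hold for that criterion. A minimax value is the infimum over policies of the supremum over instances of the expectation.

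**Additional notation.** The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $A\approx B$ if both $A/B$ and $B/A$ are at most $C\log(ekd)$. Set
$$\rho=k^{-1/(d-1)},\qquad \kappa=\rho/k,\qquad T_1=dn\,k^{(3-d)/(d-1)},\qquad T_2=dn/\kappa^2=k^3T_1,$$
$$h=\min\{d,\log(ek)\},\qquad \Lambda=\sqrt{\log(ed)\log(ekd)},\qquad L=3\sqrt{d\log(ed)}.$$
We write $N_i$ for the number of pulls of arm $i$ before the current round, and $\hat\mu_{ij,s}$ for the average of coordinate $j$ over its first $s$ samples. Finally, $\bar m=\max\{m,1\}$, and $\preceq$ is the coordinate-wise order.

## 4 Spare-Slot UCB (SS-UCB)

SS-UCB reserves $m\le k/2$ *spare slots* for cycling through the arms. The other slots hold an optimistic *core*.

**UCB boxes.** We use the variance-stabilizing scale $\phi(x)=\arcsin\sqrt x$. Let $\ell=\log(ekd)$ and $\tau=\bar mT/n$, and define
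$$b(s)=\sqrt{\frac{\ell+\log(\tau/s)}{s}}\quad(s\le\tau),\qquad b(s)=\sqrt{\ell/\tau}\quad(s>\tau).$$
An arm that has never been pulled has $u_i=\mathbf 1$. Otherwise let $s_i$ be the largest power of two not exceeding $N_i$, and define $u_i$ by
$$\phi(u_{ij})=\min\{\pi/2,\ \phi(\hat\mu_{ij,s_i})+b(s_i)\}.\tag{1}$$

**Core construction.** We consider three rules for choosing at most $j$ arms.

- *Exact:* maximize $\mathrm{HV}_u$ over sets of size $j$.
- *Greedy:* add an arm of largest marginal gain in $\mathrm{HV}_u$, $j$ times.
- *Column:* let $q=\lfloor j^{1/(d-1)}\rfloor$ and cut each of the first $d-1$ axes into $q$ equal intervals. From each nonempty column, keep a point $u_i$ with the largest last coordinate. This takes $O(dn\log n)$ operations.

> **Algorithm 1: SS-UCB.** Input: $T$, an integer $0\le m\le k/2$, and a core rule. In each round $t$:
>
> 1. Compute $u$ by (1).
> 2. Apply the rule with budget $k-m$ to obtain the core $A_t$.
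> 3. Add the next $m$ arms of the cyclic sequence $1,\dots,n,1,\dots$
> 4. Pad the union arbitrarily to $k$ arms and play it.

**An adaptive variant.** Let $\ell'=\log(2ndT^2)$. In (1), use all $N_i$ samples and the radius $\sqrt{\ell'/N_i}$. Put
$$\omega(s)=\min\{1,2L\sqrt{\ell'/s}\},\qquad \omega(0)=1,\qquad w_t=\omega\Big(\min_{i\in[n]}N_i\Big),\qquad \hat V_j=\max_{|S|=j}\mathrm{HV}_u(S).$$
In round $t$, use the exact rule with $m_t$ spare slots, where $m_t\in\{0,\dots,k\}$ is the largest integer such that $\hat V_{k-m_t}\ge\hat V_k-2w_t$.

## 5 Regret Analysis

Define
$$\zeta=(T_2/T)^{1/3},\qquad m^\star=\min\{k,\max\{1,\zeta\}\},\qquad \Phi=\min\Big\{T,\sqrt{dnT/m^\star}\Big\}.$$

**Theorem 1 (Minimax regret, short version).** *The minimax regret is $\approx\Phi$. It is attained by SS-UCB with the exact rule and $m=\min\{\lfloor\zeta\rfloor,\lfloor k/2\rfloor\}$.*

| Horizon | Rate $\Phi$ | Spare slots |
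|---|---|---|
| $T\le dn/k$ | $T$ | irrelevant |
| $dn/k\le T\le T_1$ | $\sqrt{dnT/k}$ | about $k/2$ |
| $T_1\le T\le T_2$ | $(dn)^{1/3}k^{-d/(3d-3)}T^{2/3}$ | about $(T_2/T)^{1/3}$ |
| $T>T_2$ | $\sqrt{dnT}$ | none |

For fixed $d$, the upper and lower bounds differ by $O(\sqrt{\log(ek)})$, uniformly in $n$ and $T$. The last row needs only optimism. The substance of the theorem lies below $T_2$, where the slate size matters.

**Theorem 2 (The entire front, short version).** *The minimax front regret is*
$$\approx\ \Psi:=\min\Big\{T,\ \sqrt{dnT/k}+T\,k^{-1/(d-1)}\Big\}.$$
*It is attained by SS-UCB with $m=\lfloor k/2\rfloor$ and either the greedy or the column rule.*

The two summands are equal at $T=T_1$. Up to that horizon, the column rule is therefore optimal for $R_T$ as well. For $d=2$, the exact rule runs in polynomial time and covers all later horizons. For $d\ge3$ this is impossible.

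**Theorem 3 (Computational threshold, short version).** *Fix $d\ge3$ and $\gamma>0$. Unless NP = RP, no polynomial-time policy guarantees $\mathbb ER_T\le T\,k^{-1/(d-1)-\gamma}$. This holds for any prescribed polynomial growth of $n$ and $T$ in $k$.*

At $T=k^\beta T_1$ with $0<\beta\le3$, the optimal regret per round is $\approx\rho k^{-\beta/3}$. Polynomial-time policies cannot reach $\rho k^{-\gamma}$ for any $\gamma>0$. The computational gap thus opens at the first statistical transition.

**Theorem 4 (Instance-dependent bound, short version).** *On every instance, the adaptive variant satisfies*
$$\mathbb ER_T\le\min_{0\le m\le k}\Big\{3T(V_k-V_{k-m})+\tilde O\big(\sqrt{dnT/\bar m}\big)\Big\}.$$

For example, if the front has at most $k/2$ points, the rate $\tilde O(\sqrt{dnT/k})$ holds at every horizon.

**Proposition 1 (THV-UCB is suboptimal).** *Let $d=2$, $n\ge42$ and $T\ge n$. Run THV-UCB with $\eta=1/4$, two initial pulls per arm, no clipping, and ties broken toward the smaller index. On some instance, $R_T\ge\sqrt{nT}/36$.*

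**Proof sketch.**

*(1) Price of a slot.* Half of a slate covers all but about $\rho$ of its hypervolume. The exclusive regions of the other half are disjoint, so one of them has volume at most about $\rho/k=\kappa$.

*(2) Lipschitz control.* Raising all coordinates of all arms by $\varepsilon$ on the $\phi$ scale adds at most $L\varepsilon$ to the hypervolume, however many arms there are.

*(3) Balancing.* With $m$ spare slots the regret is about $m\kappa T+\sqrt{dnT/\bar m}$. Optimizing $m$ gives $\Phi$.

*(4) Statistical lower bound.* We build $k-1$ arms that are each worth about $\kappa$, and hide a slightly better arm among the remaining ones. Testing several of the remaining arms in one round forces the learner to drop some of the first group.

*(5) Computational lower bound.* We tile a flat front with many copies of a small independent-set instance. Their individual gaps add up to almost $\rho$.

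## 6 Conclusion

The price of a slot determines the minimax regret of Top-$k$ Pareto bandits at every horizon. Up to $T_1$, a simple algorithm competes with the entire front at the optimal rate. Beyond $T_1$, faster rates are statistically possible, but for $d\ge3$ they require solving NP-hard problems. We have not removed the logarithmic factors in $k$ and $d$, nor treated $k<n<3k$.

## Appendix A: Upper-bound Proofs

### A.1 Preliminaries

**Lemma 1 (Concentration).** *For $x\ge0$, $\ \mathbb P\big(|\phi(\hat\mu_{ij,s})-\phi(\mu_{ij})|\ge x\big)\le2e^{-sx^2}$.*

*Proof.* Write $\mu=\mu_{ij}$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Hoeffding (1963, Theorem 1) gives $\mathbb P(\hat\mu_{ij,s}\ge a)\le e^{-s\,\mathrm{kl}(a,\mu)}$ for $a\ge\mu$, and the same bound on the lower tail for $a\le\mu$. By Jensen's inequality,
$$\mathrm{kl}(a,\mu)\ge-2\log\Big(\sqrt{a\mu}+\sqrt{(1-a)(1-\mu)}\Big)=-2\log\cos\big(\phi(a)-\phi(\mu)\big)\ge\big(\phi(a)-\phi(\mu)\big)^2.\qquad\square$$

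### A.2 Lipschitz control on the arcsine scale

**Lemma 2.** *Let $\varepsilon\ge0$. If $\phi(u_{ij})\le\phi(v_{ij})+\varepsilon$ for all $i\in S$ and $j\in[d]$, then $\mathrm{HV}_u(S)\le\mathrm{HV}_v(S)+L\varepsilon$.*

*Proof.* Let $X$ be uniform on $[0,1]^d$ and let $Y_j=\phi(X_j)$. The density of $Y$ is $\psi(y)=\prod_j\sin2y_j$ on $[0,\pi/2]^d$. Extended by zero, $\psi$ is Lipschitz on $\mathbb R^d$.

Let $D=\{y\in\mathbb R^d:y\preceq\phi(v_i)\text{ for some }i\in S\}$. Then $\mathrm{HV}_v(S)=\mathbb P(Y\in D)$ and $\mathrm{HV}_u(S)\le\mathbb P(Y\in D+\varepsilon\mathbf 1)$. The difference is at most
$$\int|\psi(y+\varepsilon\mathbf 1)-\psi(y)|\,dy\le\varepsilon\int\Big|\sum_j\partial_j\psi\Big|=2\varepsilon\,\mathbb E\Big|\sum_jW_j\Big|,\qquad W_j=\cot2Y_j.$$

The $W_j$ are independent and symmetric. Since $\cos2Y_j=1-2X_j$ is uniform on $[-1,1]$,
$$\mathbb P(|W_j|>w)=1-\frac{w}{\sqrt{1+w^2}}\le\frac1{2w^2}.$$
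Let $W_j'$ be $W_j$ clipped to $[-\sqrt d,\sqrt d]$. It is centered. Integrating the tail gives $\mathbb E(W_j')^2\le1+\frac12\log d$ and $\mathbb E|W_j-W_j'|\le1/(2\sqrt d)$. Hence
$$\mathbb E\Big|\sum_jW_j\Big|\le\sqrt{d\log(ed)}+\sqrt d/2\le L/2.\qquad\square$$

### A.3 The price of a slot

Let $\lambda(j)=2d\,j^{-1/(d-1)}$. We will use the inequality
$$\min\{1,12\lambda(j)\}\le Ch\rho\qquad\text{for }j\ge k/6.\tag{2}$$
If $d\le\log(ek)$, it holds because $\lambda(j)\le12d\rho=12h\rho$. Otherwise $\rho\ge1/e$, and it holds because $h\ge1$.

**Lemma 3.** *Fix an array $u$ and a set $P\subseteq[n]$. Call $\mathrm{HV}_u(P)-\mathrm{HV}_u(Q)$ the loss of $Q\subseteq P$.*

*(a) The column rule on $P$ with budget $j$ has loss at most $\lambda(j)$.*

*(b) The greedy rule on $P$ with budget $j$ has loss at most $12\lambda(j)$.*

*(c) If $|P|=k$ and $m\le k/2$, some subset of size $k-m$ has loss at most $Chm\kappa$.*

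*Proof.* (a) The rule keeps at most $q^{d-1}\le j$ points. Suppose $x$ is covered by $P$ and its first $d-1$ coordinates are at least $1/q$. Then $x-(1/q,\dots,1/q,0)$ is covered by the point kept in the column of the arm that covers $x$. The excluded points $x$ have volume at most $(d-1)/q\le\lambda(j)$, and translation preserves volume.

(b) Let $D_r$ be the loss after $r$ steps. By (a), some set of at most $a$ points has loss at most $\lambda(a)$. As in Nemhauser et al. (1978), one of these points has marginal gain at least $(D_r-\lambda(a))/a$. Thus
$$D_{r+1}-\lambda(a)\le(1-1/a)\big(D_r-\lambda(a)\big).$$
Iterating from $r=2a$ gives $D_{4a}\le\lambda(a)+e^{-2}D_{2a}$.

We claim that $D_j\le6\lambda(j)$ when $j$ is a power of two. This is trivial for $j\le2$. Since $\lambda(a)\le2\lambda(2a)$, induction gives $D_{4a}\le(4+12e^{-2})\lambda(4a)\le6\lambda(4a)$. Rounding a general $j$ down to a power of two costs a factor of at most 2.

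(c) Consider any set of $j$ points with $j\ge2$ and $k/2<j\le k$. We have $\lfloor j/2\rfloor\ge k/6$. By (a) and (2), a subset $Q$ of at most $\lfloor j/2\rfloor$ points covers all but $Ch\rho$ of the hypervolume of the set.

At least $k/4$ points lie outside $Q$. Their exclusive regions are pairwise disjoint and are not covered by $Q$. So one of these points can be deleted at a cost of at most $4Ch\rho/k$. Repeat this $m$ times, starting from $P$. $\square$

### A.4 A bound for any core rule

Say that a rule has *slack* $\xi$ if its output $A$ satisfies $\mathrm{HV}_u(A)\ge\max_{|S|=k}\mathrm{HV}_u(S)-\xi$ for every $u$.

**Lemma 4.** *SS-UCB with a rule of slack $\xi$ satisfies $\mathbb ER_T\le\xi T+C\Lambda\sqrt{dnT/\bar m}$.*

*Proof.* We may assume $\tau\ge1$, since otherwise the bound exceeds $T$. Draw the samples of each arm in advance. All sums over $s$ run over powers of two.

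*Deviations.* Define
$$E_{i,s}=\max_j\big(|\phi(\hat\mu_{ij,s})-\phi(\mu_{ij})|-b(s)\big)_+.$$
By Lemma 1,
$$\mathbb EE_{i,s}\le2d\int_0^\infty e^{-s(b(s)+x)^2}dx\le\frac{2d}{\sqrt s}\,e^{-sb(s)^2}.$$
For $s\le\tau$, the last exponential equals $s/(ekd\tau)$. For $s>\tau$, it equals $e^{-\ell s/\tau}\le e^{-s/\tau}/(kd)$. In both cases it is at most $(s/\tau)e^{-s/\tau}/(kd)$. Summing over powers of two gives
$$\sum_s\mathbb EE_{i,s}\le\frac{C}{k\sqrt\tau},\qquad\sum_ss\,\mathbb EE_{i,s}\le\frac{C\sqrt\tau}{k}.\tag{3}$$

*One round.* Fix an optimal slate $S^\star$ and let $Z=\sum_{i\in S^\star}\sum_sE_{i,s}$. By (3), $\mathbb EZ\le C/\sqrt\tau$. In every round, $\phi(\mu_{ij})\le\phi(u_{ij})+Z$ for all $i\in S^\star$. Lemma 2 therefore gives
$$V_k\le\mathrm{HV}_u(S^\star)+LZ\le\mathrm{HV}_u(A_t)+\xi+LZ.$$

Let $\nu_t=\min_{i\in A_t}N_i$. When $\nu_t\ge1$, let $\sigma_t=\min_{i\in A_t}s_i$. Every arm of the core then satisfies $\phi(u_{ij})\le\phi(\mu_{ij})+2b(s_i)+E_{i,s_i}$. Since $b$ is non-increasing and $A_t\subseteq S_t$, a second use of Lemma 2 gives
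$$V_k-\mathrm{HV}(S_t)\le\xi+LZ+2Lb(\sigma_t)+L\sum_{i\in A_t}E_{i,s_i}.\tag{4}$$

*Counting rounds.* For every integer $a\ge1$, at most $2na/\bar m=2aT/\tau$ rounds have $\nu_t<a$. If $m=0$, this holds because each such round pulls an arm that has fewer than $a$ pulls. If $m\ge1$, it holds because every arm has at least $a$ pulls after $\lceil na/m\rceil$ rounds.

So the rounds with $\nu_t=0$ cost at most $2T/\tau$ in total, and at most $4sT/\tau$ rounds have $\sigma_t=s$. Hence
$$\sum_{t:\nu_t\ge1}b(\sigma_t)\le T\sqrt{\ell/\tau}+\frac{4T}{\tau}\sum_{s\le\tau}\sqrt{s\big(\ell+\log(\tau/s)\big)}\le CT\sqrt{\ell/\tau}.$$

Arm $i$ is pulled at most $s$ times while $s_i=s$. By (3) and $n\tau\le kT$, the last term of (4) contributes at most $CLn\sqrt\tau/k\le CLT/\sqrt\tau$ in expectation.

Adding these bounds gives $\mathbb ER_T\le\xi T+CLT\sqrt{\ell/\tau}$, which is the claim. $\square$

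*Remark.* Rounding $u$ to accuracy $1/(dT)$ changes each hypervolume by at most $1/T$, by the translation argument of Lemma 3(a). This adds at most $2/T$ to the slack, so finite precision suffices.

### A.5 Choosing the number of spare slots

Take the exact rule with $m=\min\{\lfloor\zeta\rfloor,\lfloor k/2\rfloor\}$. Then $\bar m\ge m^\star/3$, and Lemma 3(c) gives slack $Chm\kappa$. If $m\ge1$, then $m\le m^\star\le\zeta$, and so
$$m\kappa T\le\zeta\kappa T=\sqrt{dnT/\zeta}\le\sqrt{dnT/m^\star}.$$
Lemma 4 and the trivial bound $R_T\le T$ yield
$$\mathbb ER_T\le C(h+\Lambda)\Phi.\tag{5}$$

Now take the greedy or column rule with $m=\lfloor k/2\rfloor$, so that $\bar m\ge k/3$. By Lemma 3(a,b) with $P=[n]$ and by (2), the slack is at most $Ch\rho$. Lemma 3(a) and (2), applied to the true means, give $V_n-V_k\le Ch\rho$. Hence
$$\mathbb ER_T^{\rm front}\le C(h+\Lambda)\Psi.\tag{6}$$

### A.6 An instance-dependent bound

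Consider the adaptive variant. By Lemma 1, with probability at least $1-1/T$,
$$|\phi(\hat\mu_{ij,s})-\phi(\mu_{ij})|\le\sqrt{\ell'/s}\qquad\text{for all }i,j\text{ and all integers }1\le s\le T.$$
The complementary event adds at most 1 to the expected regret. On the good event, Lemma 2 gives, for every nonempty $S$,
$$\mathrm{HV}(S)\le\mathrm{HV}_u(S)\le\mathrm{HV}(S)+\omega\Big(\min_{i\in S}N_i\Big).$$
Thus $V_j\le\hat V_j\le V_j+w_t$ for every $j$, and round $t$ costs at most $3w_t$.

Fix $a\in[k]$. After $r$ rounds with $m_t\ge a$, every arm has at least $\lfloor ra/n\rfloor$ pulls. Also $\omega(\lfloor y\rfloor)\le3L\sqrt{\ell'/y}$ for all $y>0$. Therefore
$$\sum_{t:m_t\ge a}w_t\le\sum_{r=0}^{T-1}\omega(\lfloor ra/n\rfloor)\le CL\sqrt{\ell'nT/a}.\tag{7}$$

*Comparison with $m\ge1$.* The rounds with $w_t\le V_k-V_{k-m}$ cost at most $3T(V_k-V_{k-m})$. In every other round,
$$\hat V_{k-m}\ge V_{k-m}\ge V_k-w_t\ge\hat V_k-2w_t.$$
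So $m_t\ge m$ in those rounds, and (7) applies with $a=m$.

*Comparison with $m=0$.* The rounds with $m_t\ge1$ are covered by (7) with $a=1$. A round with $m_t=0$ plays a maximizer of $\mathrm{HV}_u$, so it costs at most $\omega(\nu_t)$, where $\nu_t=\min_{i\in A_t}N_i$. Each value of $\nu_t$ occurs at most $n$ times. These rounds therefore cost at most the middle sum of (7) with $a=1$.

**Theorem 4 (detailed version).** *On every instance and for every $m\in\{0,\dots,k\}$, the adaptive variant satisfies*
$$\mathbb ER_T\le3T(V_k-V_{k-m})+C\sqrt{\log(ed)\log(2ndT^2)}\,\sqrt{dnT/\bar m}.$$

## Appendix B: Lower-bound Proofs

### B.1 Slates in which every slot is valuable

**Lemma 5.** *There are $2k$ points in $(0,1]^d$ whose exclusive regions each have volume at least $c\kappa/h$.*

*Proof.* For an integer $r\ge1$, write $r=r_1+\dots+r_d$ with each $r_j\in\{\lfloor r/d\rfloor,\lceil r/d\rceil\}$. Cut axis $j$ into $2^{r_j}$ equal intervals, which gives $2^r$ cells. Group the cells by the sum of their indices.

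No index vector dominates another in the same group. So among the upper corners of the cells of one group, each corner covers its own cell exclusively, up to a null set.

The number of groups is $1+\sum_j(2^{r_j}-1)\le2\min\{r,d\}\,2^{r/d}$. Some group therefore has at least
$$\frac{2^{r(d-1)/d}}{2\min\{r,d\}}$$
cells. Take the least $r$ for which this quantity is at least $2k$. Then $r\ge2$. The quantity is at least $2^{r/2}/(2r)$, so $r\le C\log(ek)$, and hence $g:=\min\{r,d\}\le Ch$.

By minimality of $r$, and since $(4d)^{1/(d-1)}\le8$,
$$2^r\le2(4gk)^{d/(d-1)}\le64g/\kappa.$$
Each cell has volume $2^{-r}$, which proves the claim. $\square$

### B.2 The statistical lower bound

**Instances.** Take $k-1$ of the points of Lemma 5 and apply the map
$$x\mapsto\big(x_1/4,\ (1+x_2)/2,\ x_3,\dots,x_d\big).$$
Make the images deterministic arms, called *anchors*. Their boxes lie in $\{x_1\le1/4\}$. Each anchor has an exclusive region of volume at least $\chi=c\kappa/h$ inside $\{x_2>1/2\}$.

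The other $K=n-k+1$ arms are *candidates*. Note that $K\ge2n/3\ge2k$. A candidate with parameter $\theta$ returns $(1,\frac12,1,\dots,1)$ with probability $\theta$, and $0$ otherwise. Its box lies in $\{x_2\le1/2\}$.

In instance $0$, every candidate has parameter $\theta=1-1/d$. In instance $i$, candidate $i$ instead has parameter $\theta'=\theta+\varepsilon/d$, where $\varepsilon\le1/2$ is chosen below.

Fix a policy and let $R$ be its worst-case expected regret. Let $M$ be its expected total number of candidate pulls in instance $0$.

**The cost of observations.** A slate with $j$ candidates omits $j-1$ anchors. In instance $0$, its regret is therefore at least $(j-1)\chi$. This gives
$$M\le\min\{kT,\ T+R/\chi\}.\tag{8}$$

**The cost of missing the best candidate.** The part of a candidate's box with $x_1>1/4$ has volume $f(\theta)=\frac12(\theta-\frac14)\theta^{d-1}$. For $x\in[1-1/d,1]$,
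$$f'(x)=\frac12x^{d-2}\Big(dx-\frac{d-1}4\Big)\ge\frac{3(d-1)}{8e}\ge\frac d{15}.$$
In instance $i$, the anchors and arm $i$ together cover every box. So every slate without $i$ has regret at least $\varepsilon/15$.

**Change of measure.** We follow Auer et al. (2002). One sample of arm $i$ carries divergence
$$\mathrm{kl}(\theta,\theta')\le\frac{(\varepsilon/d)^2}{\theta'(1-\theta')}\le\frac{4\varepsilon^2}d.$$
Choose a candidate $i$ whose expected number of pulls in instance $0$ is at most $M/K\le T/2$. By the chain rule and Pinsker's inequality, the laws of the history in instances $0$ and $i$ are at total variation distance at most
$$\varepsilon\sqrt{2M/(dK)}\le\varepsilon\sqrt{3M/(dn)}.$$
Set $\varepsilon=\frac17\min\{1,\sqrt{dn/M}\}$, so that this distance is below $1/4$. In instance $i$, arm $i$ is then pulled at most $3T/4$ times in expectation. Hence
$$R\ge\frac T{420}\min\Big\{1,\sqrt{dn/M}\Big\}.\tag{9}$$

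**Combining the bounds.** Insert $M\le kT$ into (9), and then $M\le2\max\{T,R/\chi\}$. This gives, respectively,
$$R\ge c\min\Big\{T,\sqrt{dnT/k}\Big\},\qquad R\ge c\min\Big\{T,\ \sqrt{dnT},\ (\chi dn)^{1/3}T^{2/3}\Big\}.\tag{10}$$
With $\kappa$ in place of $\chi$, the larger of the two minima equals $\Phi$. Together with (5), this proves the following.

**Theorem 1 (detailed version).** *For all $d\ge2$, $k\ge1$, $n\ge3k$ and $T\ge1$,*
$$c\,h^{-1/3}\,\Phi\ \le\ \inf_{\rm policies}\ \sup_{\rm instances}\ \mathbb ER_T\ \le\ C(h+\Lambda)\,\Phi.$$

For the front regret, use the $2k$ points of Lemma 5 as deterministic arms and set all other arms to $0$. Every slate omits at least $k$ of these points, so $R_T^{\rm front}\ge cT\rho/h$. The first bound in (10) also applies, since $R_T^{\rm front}\ge R_T$. Together with (6), this proves the following.

**Theorem 2 (detailed version).** *For the same range of parameters,*
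$$c\,h^{-1}\,\Psi\ \le\ \inf_{\rm policies}\ \sup_{\rm instances}\ \mathbb ER_T^{\rm front}\ \le\ C(h+\Lambda)\,\Psi.$$

### B.3 The computational lower bound

Call two points of $\mathbb Z^2$ *adjacent* if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This defines the triangular grid.

**Fact 1** (Bringmann, Cabello and Emmerich 2017, Lemma 3.1 of the arXiv version). *Given a finite set $U\subset\mathbb Z^2$ and an integer $g\le|U|$, it is NP-complete to decide whether $U$ contains $g$ pairwise non-adjacent points.*

Fix $d\ge3$ and $\gamma>0$. After translating connected components, we may assume $U\subseteq\{0,\dots,s-1\}^2$, where $s$ is polynomial in $|U|$ and exceeds any desired constant. Put
$$Q=s^{\lceil2/\gamma\rceil},\qquad J=Q^{d-1},\qquad q=d(s+1)Q,\qquad\varepsilon=\frac1{2d}.$$
We work in $[0,q]^d$ and rescale at the end.

**Base points.** For $z\in\mathbb Z_{\ge1}^d$, the *cell* $z$ is $\prod_j(z_j-1,z_j]$, and its *level* is $\sum_jz_j$. Let $B$ be the set of points $z$ of level $q$, so that $|B|=\binom{q-1}{d-1}$. Their boxes cover exactly the cells of level at most $q$. Let $H_0$ be the volume they cover.

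**Extra points.** For $(x,y)\in U$ and $w\in\{0,\dots,Q-1\}^{d-1}$, define a *site* $p$ by
$$(p_1,\dots,p_{d-1})=2\cdot\mathbf 1+(s+1)w+(x,y,0,\dots,0),\qquad p_d=q-1-\sum_{j<d}p_j.$$
For $j<d$ we have $p_j\le(s+1)Q$, so all $d$ coordinates are at least 2. The sites are distinct points of level $q-1$, so there are at most $|B|$ of them.

Each site gives an *extra point* $p+\varepsilon(e_1+e_2+e_3)$, where the $e_j$ are the unit vectors. Write $\hat p=p+e_1+e_2+e_3$, which has level $q+2$. The box of the extra point meets exactly the cells $z\preceq\hat p$. Within such a cell, it occupies the lowest $\varepsilon$-fraction of each axis $j\le3$ with $z_j=\hat p_j$, and the whole of every other axis. Three properties follow.

1. *Gain.* Above level $q$, the box meets only the cells $\hat p$ and $\hat p-e_j$, $j\in[d]$. It therefore adds $a=3\varepsilon^2+(d-2)\varepsilon^3\le1/2$ to $H_0$.
2. *Conflicts.* Two extra boxes share a cell above level $q$ exactly when $p-p'=e_j-e_{j'}$ for some $j\ne j'$. In that case they overlap there in volume at least $\varepsilon^3$. Sites with different $w$ differ by at least 2 in some coordinate, so they never conflict. Sites with the same $w$ conflict exactly when their points of $U$ are adjacent. The conflict graph is thus $J$ disjoint copies of $U$.
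3. *Base points are needed.* If $z\in B$ and $z\preceq\hat p$, then $z_j=\hat p_j$ for some $j\le3$, because the two levels differ by 2. All extra boxes together therefore cover at most $3\varepsilon\le1/2$ of cell $z$. No other base box meets that cell.

**The gap.** Set $k=|B|+Jg$ and $H=H_0+aJg$. In a yes-instance, take $B$ and an independent set of size $g$ in each copy. This slate has hypervolume $H$.

In a no-instance, consider a slate that omits $f$ base points and contains a set $F$ of extra points. Then $|F|\le Jg+f$. Let $I$ be a maximal conflict-free subset of $F$, so that $|I|\le J(g-1)$. Each point of $F\setminus I$ adds at most $a-\varepsilon^3$ to $B\cup I$. By property 3, the hypervolume of the slate is at most
$$H_0+(a-\varepsilon^3)|F|+\varepsilon^3|I|-f/2\ \le\ H-\varepsilon^3J.$$

Now divide all coordinates by $q$. The gap between the two cases becomes
$$G=\frac{\varepsilon^3J}{q^d}=\frac{\varepsilon^3}{q\,\big(d(s+1)\big)^{d-1}}.$$
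Since $k=\Theta_d(q^{d-1})$ and $q\ge s^{2/\gamma}$, for large $s$ we have
$$k^{-1/(d-1)-\gamma}=O_{d,\gamma}\big(q^{-1}s^{-2(d-1)}\big)\le G/3.$$

**Simulation.** The construction has at most $2|B|\le2k$ points. Make them deterministic arms, and add zero arms to reach any prescribed $n\ge3k$.

Suppose a policy guarantees $\mathbb ER_T\le Tk^{-1/(d-1)-\gamma}$. Simulate it, and accept if it ever plays a slate of hypervolume greater than $H/q^d-G$. For fixed $d$, hypervolumes can be computed exactly in polynomial time.

A no-instance is never accepted. In a yes-instance, $R_T\ge0$ and $\mathbb ER_T\le TG/3$. By Markov's inequality, $R_T<TG$ with probability at least $2/3$, and in that case we accept. This places the problem of Fact 1 in RP.

**Theorem 3 (detailed version).** *Fix $d\ge3$ and $\gamma>0$. Let $n(k)\ge3k$ and $T(k)\ge1$ be integer functions that are bounded by a polynomial in $k$ and computable in time polynomial in $k$. Suppose a randomized polynomial-time policy satisfies*
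$$\mathbb ER_{T(k)}\le T(k)\,k^{-1/(d-1)-\gamma}$$
*for all large $k$, on all instances with $n(k)$ arms whose rewards are deterministic rationals of $O(\log k)$ bits. Then NP = RP.*

### B.4 Proof of Proposition 1

After initialization, THV-UCB uses the optimistic vectors $u_i=\hat\mu_i+(c_t/\sqrt{N_i})\mathbf 1$. Here $c_t=\sqrt{2\eta\log(ndt^2/\delta)}\ge1$, where $\delta\in(0,1)$ is its failure level. It prunes every arm whose optimistic vector lies below the lower confidence vector of another arm, and runs greedy on the rest.

**Instance.** Let $M=5T/n$ and $\Delta=1/(2\sqrt M)<1/4$. All rewards are deterministic. Arms $1,\dots,k-1$ are the anchors of Section B.2. The candidates $k,\dots,n-1$ equal $(\frac12,\frac14)$, and candidate $n$ equals $(\frac12+\Delta,\frac14+\Delta)$. The anchors and arm $n$ are Pareto optimal, so they are never pruned.

**One candidate per round.** The optimistic boxes of the candidates are nested. Once greedy has chosen a candidate, every other unpruned candidate has zero marginal gain. The tie rule then prefers the remaining anchors. So every slate after initialization contains exactly one candidate.

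**The best arm is rarely played.** Initialization pulls each arm at most three times. At all times, some candidate $i<n$ therefore has $N_i\le3+T/(n-k)\le M$.

If $N_n\ge4M$, then $\Delta+c_t/\sqrt{N_n}\le c_t/\sqrt M$, so $u_n\preceq u_i$. Arm $i$ is then unpruned, since $\mu_n\preceq u_i$ and arm $n$ is Pareto optimal. Greedy prefers it to arm $n$.

Hence arm $n$ is played at most $4M+1\le21T/n\le T/2$ times. Each round without it misses the strip $[\frac12,\frac12+\Delta]\times[0,\frac14]$. Therefore $R_T\ge\Delta T/8\ge\sqrt{nT}/36$. $\square$
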